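# Learning Local Dynamic MRI Reconstruction at Nearly the Supervised Rate Via Convolutional Priors and One Shared Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-data-free methods for dynamic MRI can rival supervised networks even when every frame is undersampled with the same mask, so that some $k$-space lines are never measured. We show that the locality of a convolutional prior supplies the missing information. We model the image series as the output of an unknown bounded, translation-equivariant generator with i.i.d. input, such as the sum of a low-rank and a sparse generator. The noise is Gaussian with known level, the Cartesian mask contains a fixed fraction of central lines, and the number $N$ of pixels grows.

For one coil, a finite receptive field, and a mild condition on the point spread function, we give a nearly linear-time algorithm that uses a single undersampled scan. Its mean squared error exceeds that of the best rule on a fixed window of the zero-filled series by at most $N^{-1+o(1)}$. Learning such a rule from a fully sampled series of the same size cannot give a better worst-case exponent.

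We also treat slowly varying coils and generators whose dependence on inputs at distance $r$ decays at a superpolynomial rate $e^{-\theta(r)}$. The Bayes risk under a vanishing perturbation of the data is asymptotically attainable without training data, uniformly over generators and masks, if and only if $\sum_r\theta(r)/r^2=\infty$.

## 1 Introduction

Accelerated dynamic MRI recovers an image series from a fraction of its $k$-space lines. Classical methods use a hand-crafted prior, such as low-rank plus sparse (L+S) modeling [1]. Supervised methods learn the prior from fully sampled scans, which are scarce in cardiac imaging.

Deep image prior (DIP) methods instead fit an untrained convolutional network to each scan [2]. Sun et al. [3] use two networks, one for $\mathbf L$ and one for $\mathbf S$, and report accuracy comparable to a supervised baseline. Their mask has a fully sampled center and is shared by all frames. Their analysis concerns the optimization iterates and leaves open whether such parity with supervised learning can be guaranteed.

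Existing theory gives reason for doubt. Guarantees for self-supervised MRI require each $k$-space location to be acquired with positive probability [4, 5]. Symmetry can replace this requirement if it moves measured coordinates onto unmeasured ones [6, 7]. However, a Fourier mask commutes with translations, so translation invariance alone cannot identify the signal model [6]. Xu et al. [5] note that fixed masks fall outside their guarantees, and suggest that image structure and convolutional receptive fields explain the success seen in practice.

In this work, we prove that locality of the prior removes the obstruction, and we determine how much locality is needed. For bounded stationary generators, Gaussian noise, and masks with a central calibration band, our contributions are the following.

- **A Training-Data-Free Algorithm:** We estimate the relation between a ground-truth pixel and the measured patch around it, using only undersampled data. The mask may be deterministic and may omit every high frequency.

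- **Nearly the Supervised Rate:** For one coil and a finite receptive field, the algorithm competes with every rule on a fixed window of the zero-filled series, with excess risk $N^{-1+o(1)}$. The exponent is optimal even with a fully sampled training series of the same size. The required point spread condition covers band, equispaced, and standard variable-density random masks (Theorem 3.6).

- **A Sharp Condition on the Receptive Field:** For slowly varying coils, we compare with all methods that know the prior and tolerate a vanishing perturbation of the data. Among superpolynomial decay profiles, we characterize those for which a training-data-free method asymptotically matches this benchmark (Theorem 4.2). This second method is not claimed to be efficient.

Several ingredients have precedents. The sliding-window benchmark comes from universal denoising [8], and nearly parametric regret is known in Gaussian empirical Bayes [9]. In both settings the channel has no null space. Higher cumulants extend the resolved band for independent emitters in fluorescence microscopy [10], and derivatives of the log-characteristic function away from zero are used in source separation [11]. Our filters are of the kind used in periodic nonuniform sampling [12], and our polynomial approximation is related to moment methods for Gaussian mixtures [13]. The main new step, Lemma 3.3, recovers an unobservable tilted cumulant at a cost of only $N^{o(1)}$.

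## 2 Preliminaries

### 2.1 Dynamic MRI reconstruction with a shared mask

Pixels are indexed by $a=(a_1,a_2)\in\mathbb Z_n^2$, and $N=n^2$. We call the phase-encoding coordinate $a_1$ the row and $a_2$ the column. The frames $\mathbf x_1,\dots,\mathbf x_T$ form the Casorati matrix $\mathbf X\in\mathbb C^{N\times T}$. The time course of pixel $a$ is $X_a\in\mathbb C^T\cong\mathbb R^{2T}$. We observe $\mathbf y=(\mathbf y_t)_{t\le T}$, where
$$
\mathbf y_t=\mathbf M\mathbf F(\mathbf C\mathbf x_t+\sigma\boldsymbol\xi_t).
$$
Here $\mathbf C$ applies the coil maps, $\mathbf F$ is the unitary 2D Fourier transform, and $\mathbf M$ keeps the phase-encoding lines in $\Omega\subset\mathbb Z_n$. The noise is independent of $\mathbf X$ and has i.i.d. standard normal real and imaginary parts. Both $\mathbf A=\mathbf{MFC}$ and $\sigma>0$ are known.

**Assumption 2.1.** For a fixed $\rho\in(0,1/2)$, the mask $\Omega$ contains the calibration band $\{k:|k|\le\rho n\}$.

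### 2.2 Deep priors as random image models

A convolutional network with random input defines a stationary random image (see also [14]). Let $\mathbb B$ be the closed unit ball of $\mathbb C^T$. A *generator* is any measurable map $G:[0,1]^{\mathbb Z^2}\to\mathbb B$. It produces
$$
X_a=G\big((Z_{a+b\bmod n})_{b\in\mathbb Z^2}\big),
$$
where the $Z_a$ are i.i.d. uniform. Gaussian and multichannel inputs are included, since they are functions of a uniform variable. Neither $G$ nor $Z$ is known. The risk of an estimator is
$$
\operatorname{Risk}(\widehat{\mathbf X},G)=N^{-1}\mathbb E\|\widehat{\mathbf X}-\mathbf X\|_F^2 .
$$

Let $\mathcal G_w$ be the class of generators that depend only on inputs with $|b|_\infty\le w$. There is no restriction on width, weights, activations, or dependence across frames. In particular, $\mathcal G_w$ contains dual priors $G=G_L+G_S$. For example, $G_L=\sum_{i\le r}G_i\mathbf v_i$, with scalar networks $G_i$ and temporal profiles $\mathbf v_i$, produces a matrix of rank at most $r$, while $G_S$ may end in a thresholding layer.

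## 3 Proposed training-data-free reconstruction

In this section there is one coil, $\mathbf C=\mathbf I$, and $G\in\mathcal G_w$ for a known $w\ge1$. The zero-filled series is $Y=P(X+\sigma\xi)$, where $P$ is convolution in the first coordinate with the point spread function
$$
p(j)=\frac1n\sum_{k\in\Omega}e^{2\pi \mathrm ijk/n}.
$$
Fix a window $B=\{-\ell,\dots,\ell\}^2$ and define
$$
\mathcal R_\ell(G)=\inf_{g\text{ measurable}}\mathbb E|g(Y_B)-X_0|^2 .
$$
No network with receptive field $B$ applied to $Y$ has smaller risk, however much independent training data it uses.

Constants $c,C>0$ may change between lines and depend only on $T,\sigma,\rho,w,\ell$. We take $n$ large in terms of these parameters and set
$$
\lambda=\log N,\qquad m=\lceil\lambda/\log\lambda\rceil .
$$
Thus $\lambda^m\ge N$, whereas $e^{Cm}=N^{o(1)}$.

### 3.1 Tilted cumulants & the reconstruction algorithm

Regard $Y_{a+B}$ as a vector in $\mathbb R^d$, where $d=2T(2\ell+1)^2$. Multiply it by the inverse square root of its known noise covariance to obtain $V_a$. Let $\mathsf x_j=(X_{(j,b)})_{|b|\le\ell}$ be the segment of row $j$, viewed as a real vector, and define $\mathsf y_j$ from $Y$ in the same way. Then
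$$
V:=V_0=U+\mathcal N(0,I),\qquad U=\sum_{j\in\mathbb Z_n}h_j\mathsf x_j,
$$
with known matrices $h_j$.

Let $\chi$ be either the constant $1$ or a real coordinate of $X_0$. Write $\gamma_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, and put
$$
\pi_\chi(v)=\mathbb E[\chi\,\gamma_I(v-U)],\qquad
\phi_\chi(z)=\int e^{z\cdot v}\pi_\chi(v)\,dv=\mathbb E[\chi e^{z\cdot V}].
$$
The optimal rule $g^*(v)=\mathbb E[X_0\mid V=v]$ has coordinates $\pi_\chi/\pi_1$. A spatial average estimates $\phi_1$. The difficulty is that the other $\phi_\chi$ involve the ground truth.

Let $\mathbb E_z$ and $\kappa_z$ denote expectation and joint cumulant under the tilted law with density $e^{z\cdot V}/\phi_1(z)$. Fix $z\in\mathbb R^d$ and a coordinate $\chi$, and let $\mu(t)=\mathbb E_{tz}\chi$. Then
$$
\mu^{(s)}(t)=\kappa_{tz}(\chi,\underbrace{z\cdot U,\dots,z\cdot U}_{s}).
$$
With $q=\lceil5/\rho\rceil$, Taylor's formula gives
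$$
\frac{\phi_\chi(z)}{\phi_1(z)}=\mu(1)=\sum_{s<q}\frac{\mu^{(s)}(0)}{s!}+\int_0^1\frac{(1-t)^{q-1}}{(q-1)!}\,\mu^{(q)}(t)\,dt. \tag{1}
$$

**The low-order terms.** Let $\bar Y$ be the projection of $Y$ onto the calibration band. It has the same mean as $X$. For $1\le s<q$, let $\mathsf c(j)$ be the joint cumulant of chosen real coordinates of $\mathsf x_0,\mathsf x_{j_1},\dots,\mathsf x_{j_s}$. It vanishes unless $|j|_\infty\le2wq$. Let $\bar{\mathsf c}(j)$ be the corresponding cumulant of $\bar Y$, with the noise covariance subtracted when $s=1$. Then
$$
\bar{\mathsf c}(j)=\sum_{|j'|_\infty\le2wq}\Big(n^{-s}\sum_k e^{2\pi \mathrm ik\cdot(j-j')/n}\Big)\mathsf c(j'),\qquad |j|_\infty\le2wq. \tag{2}
$$
The inner sum is over $k\in\mathbb Z_n^s$ for which $k_1,\dots,k_s$ and their sum lie in the calibration band. This linear system has bounded size and a bounded inverse (Appendix A.1). Its solutions determine the sum in (1).

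**The remainder.** Here we use the fact that a product of many band-limited filters can contain every frequency. Set
$$
J=8qm,\qquad D=q(2wJ+1),\qquad Q=(q+1)D.
$$
For $0\le i\le q$, let $E_i$ be the set of residues modulo $Q$ of the integers in $[-2D,2D]\cup[iD,(i+2)D]$. For $|b|\le D$ and $j\in\mathbb Z$, define
$$
\psi_{i,b}(j)=\operatorname{sinc}^2\!\Big(\frac{j-b}{Q}\Big)\prod_{b'\in E_i\setminus\{b\}}\frac{\sin(\pi(j-b')/Q)}{\sin(\pi(b-b')/Q)}, \tag{3}
$$
where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

Write $\chi=\sum_ju_0(j)\cdot\mathsf x_j$, where $u_0(0)$ is a coordinate vector and $u_0$ vanishes elsewhere. For $1\le i\le q$, let $u_i(j)=h_j^\top z$. Our observable substitutes for $\chi,z\cdot U,\dots,z\cdot U$ are
$$
W^{(i)}=\sum_{j\in\mathbb Z}f_i(j)\cdot\mathsf y_{j\bmod n},\qquad f_i=\sum_{|b|\le D}u_i(b)\,\psi_{i,b}.
$$
Finally, let $K=100m$ and $\mathcal Z=\{i\sqrt m/K:0\le i\le K\}^d$.

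> **Algorithm 1: Reconstruction from one undersampled scan**
>
> 1. Split the columns into four consecutive groups of nearly equal size. For each group, perform Steps 2–6. Estimate expectations by averaging over translates centered in the opposite group.
> 2. Compute $\hat\phi_1(z)$ for $z\in\mathcal Z$. Estimate the mean and, by (2), the low-order cumulants of $X$.
> 3. For each coordinate $\chi$ and $z\in\mathcal Z$, obtain $\hat\phi_\chi(z)$ from (1). Replace $\mu^{(q)}(t)$ by the plug-in estimate of $\kappa_{tz}(W^{(0)},\dots,W^{(q)})$. Use Gauss–Legendre quadrature with $\lceil\lambda\rceil$ nodes on each of $\lceil\lambda\rceil$ equal subintervals.
> 4. With $r=\sqrt m/2$ and standard basis vectors $\mathbf e_i$, set
> $$\Sigma_{ij}=r^{-2}\log\frac{\hat\phi_1(r\mathbf e_i+r\mathbf e_j)}{\hat\phi_1(r\mathbf e_i)\,\hat\phi_1(r\mathbf e_j)}.$$
> If $\Sigma$ is not positive definite, output zero on this group.
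> 5. Interpolate $\hat\phi_\chi(z)e^{-z^\top\Sigma z/2}$ on $\mathcal Z$ by a polynomial $\hat H_\chi$ of degree at most $K$ in each variable, also for $\chi=1$. Set $\hat\pi_\chi=\hat H_\chi(-\nabla)\gamma_\Sigma$.
> 6. Let $\hat g$ be the projection onto $\mathbb B$ of the vector with coordinates $\hat\pi_\chi/\hat\pi_1$, and zero where $\hat\pi_1\le0$. Output $\hat X_a=\hat g(V_a)$ on this group.

### 3.2 Theoretical analysis

We need one further condition on the mask. Proofs are given in Appendix A.

**Assumption 3.1.** The large entries of the point spread function satisfy
$$
\sum_{j:\,|p(j)|>1/\lambda}|p(j)|\le\lambda^{1/4}.
$$

**Remark 3.2.** The left side is $O(\log\lambda)$ when $\Omega$ is a disjoint union of boundedly many arithmetic progressions with bounded steps. This covers band masks and equispaced masks with a calibration band. The same bound holds, with probability tending to one, when lines are drawn independently with probabilities of bounded total variation.

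The following lemmas hold under Assumptions 2.1 and 3.1, uniformly over $G\in\mathcal G_w$. The first justifies the substitution in Step 3.

**Lemma 3.3.** For every coordinate $\chi$, $z\in\mathcal Z$, and $t\in[0,1]$,
$$
\big|\kappa_{tz}(W^{(0)},\dots,W^{(q)})-\mu^{(q)}(t)\big|\le e^{Cm}/n .
$$

**Lemma 3.4.** For each column group there is a random variable $\varepsilon\ge1/n$ with $\mathbb E\varepsilon^2\le e^{Cm}/N$ such that, with probability at least $1-e^{Cm}/N$,
$$
|\hat\phi_\chi(z)-\phi_\chi(z)|\le\varepsilon,\qquad|\log\hat\phi_1(z)-\log\phi_1(z)|\le1
$$
for all $\chi$ and all $z\in\mathcal Z$.

We next obtain the regularity needed to pass from these values to densities.

**Lemma 3.5.** There is a matrix $I\preceq\Sigma_0\preceq CI$ such that:

(a) $|\phi_\chi(z)e^{-z^\top\Sigma_0z/2}|\le e^{C\lambda^{0.8}}$ for complex $z$ with $|z|\le\lambda^{0.55}$.

(b) $|\log\phi_1(z)-z^\top\Sigma_0z/2|\le C\lambda^{0.8}$ for real $z$ with $|z|\le\lambda^{0.55}$.

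(c) $\log\pi_1(v)\ge-v^\top\Sigma_0^{-1}v/2-C\lambda^{0.9}$ for $|v|\le C'\sqrt\lambda$. Here $C'$ is any fixed constant, on which $C$ may depend.

**Theorem 3.6.** Fix $T,\sigma,\rho,w,\ell$. Suppose there is one coil, $n$ is sufficiently large, and Assumptions 2.1 and 3.1 hold. Then:

(i) Algorithm 1 uses $N(\log N)^C$ exact arithmetic operations and elementary function evaluations. For every $G\in\mathcal G_w$,
$$
\operatorname{Risk}(\widehat{\mathbf X},G)\le\mathcal R_\ell(G)+N^{-1+C/\log\log N}.
$$

(ii) Consider any learner that maps a noise-free, fully sampled $N$-pixel series from $G$ to a rule on the window $B$. For some $G\in\mathcal G_w$, its expected error on an independent scan is at least $\mathcal R_\ell(G)+c/N$.

The risk in (i) is measured on the whole image, including the lines that no frame contains.

## 4 Impact of the receptive field

We now allow several coils, infinite receptive fields, and nonlocal competitors. Assumption 3.1 is no longer needed.

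Let $\theta:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing, with $\theta(r)/\log r\to\infty$. Let $\mathcal G[\theta]$ be the class of generators such that, for every $r$,
$$
|G(\zeta)-G(\zeta')|\le2e^{-\theta(r)}\quad\text{whenever }\zeta_b=\zeta'_b\text{ for all }|b|_\infty\le r .
$$
For example, $\mathcal G_w\subset\mathcal G[\theta]$ when $\theta(r)=(r-w)_+$.

**Assumption 4.1.** The number of coils is fixed. Their maps satisfy $\sum_\nu|\mathbf C_\nu(a)|^2=1$ and $|\mathbf C_\nu(a)-\mathbf C_\nu(a')|\le L_0|a-a'|/n$ on $\{0,\dots,n-1\}^2$, for a fixed $L_0$.

The benchmark is
$$
\mathcal R^\eta(G)=\inf_g\frac1N\,\mathbb E\sup_{\|\mathbf e\|\le\eta\sqrt N}\|g(\mathbf y+\mathbf e)-\mathbf X\|_F^2,
$$
where $g$ ranges over all Borel maps into $\mathbb B^N$. For $\eta=0$ this is the Bayes risk. Every $L$-Lipschitz reconstruction map, including a nonlocal unrolled network, has risk at least $\mathcal R^\eta(G)-4L\eta$.

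**Theorem 4.2.** Fix $T,\sigma,\rho,\theta$ and the constants in Assumption 4.1.

(i) Suppose $\sum_{r\ge1}\theta(r)/r^2=\infty$. There are numbers $\eta_n\to0$ and estimators, using only one scan and no knowledge of $G$, such that
$$
\operatorname{Risk}(\widehat{\mathbf X},G)\le\mathcal R^{\eta_n}(G)+\eta_n .
$$
This holds for all $G\in\mathcal G[\theta]$ and all masks and coils satisfying Assumptions 2.1 and 4.1.

(ii) Suppose $\sum_{r\ge1}\theta(r)/r^2<\infty$. Take one coil and any masks that satisfy Assumption 2.1 and omit all $k$ with $k/n$ in a fixed open interval. There are $c,\eta>0$ and $G^+,G^-\in\mathcal G[\theta]$ such that, for all large $n$, every estimator satisfies
$$
\max_\pm\big[\operatorname{Risk}(\widehat{\mathbf X},G^\pm)-\mathcal R^\eta(G^\pm)\big]\ge c .
$$

Thus decay like $e^{-r/\log r}$ suffices, while decay like $e^{-r/\log^2r}$ does not. The proof is in Appendix B.

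## 5 Conclusion

For stationary convolutional priors, a shared mask with a calibration band contains enough information to learn how to estimate the missing lines. In the single-coil setting of Theorem 3.6, the lack of ground truth costs at most a factor $N^{o(1)}$ in worst-case excess risk over a fixed window. Theorem 4.2 gives the exact decay condition for asymptotically matching all stable methods. Appendix C discusses limitations.

---

# Appendix

## A Theoretical analysis of Algorithm 1

### A.1 Basic estimates

**Invertibility.** For sequences $\mathsf c$ supported on a fixed box in $\mathbb Z^s$, consider the quadratic form
$$
n^{-s}\sum_{|k|_\infty\le\rho n/s}\Big|\sum_j\mathsf c(j)e^{-2\pi \mathrm ik\cdot j/n}\Big|^2 .
$$
It converges to a positive definite form, because a nonzero trigonometric polynomial cannot vanish on a cube. It also bounds the quadratic form of the matrix in (2) from below, so that matrix has a bounded inverse. The case $s=1$ shows that the noise covariance of $Y_B$ lies between $cI$ and $\sigma^2I$.

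**The coefficients $h_j$.** It follows that $\|h_j\|\le C\max_{|b|\le\ell}|p(b-j)|$. Parseval's identity and Assumption 3.1 give
$$
\sum_j\|h_j\|^2\le C,\qquad\sum_{j\in I}\|h_j\|\le C\big(\lambda^{1/4}+|I|/\lambda\big)\quad\text{for all }I\subset\mathbb Z_n. \tag{4}
$$
Moreover, $\|h_j\|\le C/\lambda$ outside a set $\mathcal J\ni0$ with $|\mathcal J|\le C\lambda^{5/4}$. Since $P$ fixes constants, $|\mathbb EU|\le C$.

**Tails.** The pixels split into boundedly many classes, each consisting of pixels with disjoint receptive fields. Hoeffding's lemma within classes and Hölder's inequality across classes give
$$
\mathbb E\exp\Big(\sum_av_a\cdot(X_a-\mathbb EX_a)\Big)\le\exp\Big(C\sum_a|v_a|^2\Big). \tag{5}
$$
The same argument applies conditionally on any fixed set of inputs.

**Proof of Remark 3.2.** Suppose $p=p'+p''$, where $\|p''\|_\infty\le1/(2\lambda)$ and $|p'|$ is at most a sum of boundedly many cyclic translates of $C/(1+|j|)$. Then only $O(\lambda)$ entries have $|p|>1/\lambda$, and $|p|\le2|p'|$ at each of them. Their sum is therefore $O(\log\lambda)$. For progressions, take $p''=0$ and sum the geometric series. For random masks, take $p'=\mathbb Ep$. Summation by parts bounds $p'$, and Hoeffding's inequality with a union bound controls $p''$. ∎

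### A.2 Proof of Lemma 3.3

**Step 1: the filters are observable.** As a function of a real variable, (3) has frequencies of absolute value at most
$$
\frac1Q+\frac{|E_i|-1}{2Q}\le\frac{6D+3}{2(q+1)D}<\rho .
$$
By Poisson summation, its periodization modulo $n$ has spectrum in the calibration band. Since it is real, it acts separately on each real coordinate. Hence $W^{(i)}$ equals $\sum_jf_i(j)\cdot\mathsf x_{j\bmod n}$ plus a linear function of the noise.

Under the tilt, the noise stays Gaussian and independent of $X$. It therefore contributes nothing to a cumulant of order $q+1\ge3$.

The denominator in (3) has modulus at least $\prod_{s=1}^{Q-1}\sin(\pi s/Q)=Q2^{1-Q}$. Thus $|\psi_{i,b}(j)|\le2^Q\operatorname{sinc}^2((j-b)/Q)$. As $Q\le Cm$,
$$
\sum_j|f_i(j)|\le e^{Cm},\qquad\sum_{|j|>n/8}|f_i(j)|\le e^{Cm}/n. \tag{6}
$$

**Step 2: the filters are exact on clustered rows.** Let $j_0,\dots,j_q\in[-n/8,n/8]$ have diameter at most $D$. We claim that
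$$
f_0(j_0)\otimes\dots\otimes f_q(j_q)=u_0(j_0)\otimes\dots\otimes u_q(j_q). \tag{7}
$$
On $E_i+Q\mathbb Z$, the filter $\psi_{i,b}$ equals one at $b$ and zero elsewhere. So $f_i=u_i$ on $[-D,D]$, and $f_i=0$ on the rest of $E_i+Q\mathbb Z$.

Suppose first that the tuple meets $[-D,D]$. Then it lies in $[-2D,2D]$. If $j_0\ne0$, both sides of (7) vanish. If $j_0=0$, the tuple lies in $[-D,D]$ and all factors agree.

Suppose instead that the tuple misses $[-D,D]$. Then $u_0(j_0)=0$. The tuple lies in $[sD,(s+2)D]$ for some integer $s$, and $f_i(j_i)=0$ for $i=s\bmod(q+1)$. This proves (7).

**Step 3: other tuples have negligible cumulants.** Let $\chi_i$ be a real coordinate of $\mathsf x_{j_i}$, and suppose two of the $j_i$ have cyclic distance greater than $D$. We claim that
$$
|\kappa_{tz}(\chi_0,\dots,\chi_q)|\le e^{Cm}N^{-q}. \tag{8}
$$
The other $q-1$ points cut each of the two arcs joining these points into at most $q$ pieces. Each arc therefore contains $2wJ$ consecutive rows that include no $j_i$. Split each of these two runs into $J$ intervals of $2w$ rows. Let $I_s$ be the union of the $s$-th intervals of the two runs.

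For $\tau\in\mathbb C^J$, use the weight
$$
\exp\Big(tz\cdot U+t\sum_{s=1}^J(\tau_s-1)\sum_{j\in I_s}z\cdot h_j\mathsf x_j\Big),
$$
and let $M(\tau)$ be its expectation. For real $\tau$, let $F(\tau)$ be $M(\tau)^{q+1}$ times the cumulant of $\chi_0,\dots,\chi_q$ under the normalized weight. By the moment–cumulant formula, $F$ is a homogeneous polynomial of degree $q+1$ in unnormalized weighted moments. It therefore extends to an entire function.

If $\tau$ is real and $\tau_s=0$, the weight does not involve the rows in $I_s$. The two remaining arcs depend on disjoint inputs, and the weight factors across them. Each arc contains some $j_i$, so the cumulant vanishes. Hence $F$ vanishes on every complex hyperplane $\tau_s=0$, and $F(\tau)/\prod_s\tau_s$ is entire.

When all $|\tau_s|\le\lambda^{1/8}$, (4) bounds the added term in the exponent by
$$
C\lambda^{1/8}\sqrt m\,\big(\lambda^{1/4}+4wJ/\lambda\big)\le Cm.
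$$
So $|F(\tau)|\le e^{Cm}M(\mathbf 1)^{q+1}$ on this polydisc. The maximum principle, applied to $F(\tau)/\prod_s\tau_s$, gives
$$
|F(\mathbf 1)|/M(\mathbf 1)^{q+1}\le e^{Cm}\lambda^{-J/8}\le e^{Cm}N^{-q},
$$
which is (8).

**Step 4: summation.** Expand both cumulants in the lemma by multilinearity. Cumulants of the bounded variables $\chi_i$ are at most $C$. By (6), dropping the terms with some $|j_i|>n/8$ from the expansion in the $f_i$ costs at most $e^{Cm}/n$.

The remaining tuples of diameter at most $D$ contribute equally to the two expansions, by (7) and because $u_0$ is supported at $0$. Every other nonzero term satisfies (8). The coefficients have total absolute value at most $e^{Cm}n^{q/2}$, by (6) and the bound $\sum_j|u_i(j)|\le C\sqrt{mn}$ for $i\ge1$. These terms therefore contribute at most $e^{Cm}/n$. ∎

### A.3 Proof of Lemma 3.4

**Step 1: variance of the averages.** Divide each $W^{(i)}$ by the bound $e^{Cm}$ in (6). Up to a factor $e^{Cm}$, every average in the algorithm then has the form
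$$
|\mathcal A|^{-1}\sum_{b\in\mathcal A}F(\Xi_b),\qquad\Xi=\mathcal T(X+\sigma\xi),\qquad|\mathcal A|\ge N/5 .
$$
Here $\mathcal T$ is a convolution with boundedly many output channels and $\ell^2$ operator norm at most $C$. The function $F$ is a monomial of bounded degree times the exponential of a linear form of norm at most $C\sqrt m$.

The kernel of $\mathcal T$ satisfies $\sum_b\|\mathcal T(b)\|^2\le C$, and $|\mathbb E\Xi_b|\le C$. By (5),
$$
\mathbb Ee^{r|\Xi_b|}\le Ce^{Cr^2}\qquad(r\ge0). \tag{9}
$$

Resample $(Z_a,\xi_a)$ at one pixel $a$. This changes $X+\sigma\xi$ by a field $\Delta^a$ supported within distance $w$ of $a$, with $\|\Delta^a\|\le C(1+|\xi_a|+|\xi'_a|)$. Let $\Xi'=\Xi+\mathcal T\Delta^a$ and $\mathsf g_b=1_{\mathcal A}(b)\nabla F(\Xi_b)$. By Taylor's theorem, $\sum_{b\in\mathcal A}F(\Xi_b)$ changes by $\langle\mathcal T^*\mathsf g,\Delta^a\rangle+\mathsf r_a$, where
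$$
|\mathsf r_a|\le Cm\sum_b|(\mathcal T\Delta^a)_b|^2\,e^{C\sqrt m(|\Xi_b|+|\Xi'_b|)}.
$$
Minkowski's and Hölder's inequalities, (9), and the square summability of the kernel give $\mathbb E\mathsf r_a^2\le e^{Cm}$. The supports of the $\Delta^a$ have bounded overlap, so
$$
\sum_a\langle\mathcal T^*\mathsf g,\Delta^a\rangle^2\le C\max_a\|\Delta^a\|^2\sum_b|\mathsf g_b|^2 .
$$
Since $\mathbb E\max_a\|\Delta^a\|^4\le C\lambda^2$, Cauchy–Schwarz and (9) bound the expectation of the right side by $Ne^{Cm}$.

The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes under such resampling. Each average is therefore unbiased with variance at most $e^{Cm}/N$.

There are at most $\lambda^C$ averages. The sum $\mathcal E^2$ of their squared errors thus satisfies $\mathbb E\mathcal E^2\le e^{Cm}/N$. Their expectations have modulus at most $e^{Cm}$. The denominators $\phi_1(tz)$ are at least $e^{-C\sqrt m}$ by Jensen's inequality.

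Choose a large constant $C_1$. On the event $\mathcal E\le e^{-C_1m}$, the logarithmic bound in the lemma holds. On this event all plug-in cumulants, including the low-order terms obtained from (2), have error at most $e^{Cm}\mathcal E$. By Markov's inequality, the event fails with probability at most $e^{Cm}/N$.

**Step 2: quadrature.** By (5), $\mathbb E_{tz}e^{|z\cdot U|}\le e^{Cm}$. Jensen's inequality then gives $\mathbb E_{tz}e^{(c/m)|z\cdot U|}\le5/4$. Consequently,
$$
\mu(t+s)=\frac{\mathbb E_{tz}[\chi e^{sz\cdot U}]}{\mathbb E_{tz}e^{sz\cdot U}}
$$
is analytic and bounded by $2$ for complex $|s|\le c/m$. By Cauchy's estimates, the integrand in (1) is at most $Cm^q$ within distance $c/(2m)$ of $[0,1]$.

On each subinterval, the quadrature has positive weights and is exact for polynomials of degree below $2\lceil\lambda\rceil$. Taylor expansion bounds its total error by $Cm^q(Cm/\lambda)^{2\lambda}\le1/N$.

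Combining both steps with Lemma 3.3 proves the claim with $\varepsilon=e^{Cm}(\mathcal E+1/n)$. ∎

### A.4 Proof of Lemma 3.5

Let $\Gamma=\operatorname{Cov}\big(\sum_{j\notin\mathcal J}h_j\mathsf x_j\big)$ and $\Sigma_0=I+\Gamma$. By (4) and finite dependence, $\|\Gamma\|\le C$. Let $\mathcal F$ be generated by the inputs in rows within distance $w$ of $\mathcal J$.

The segments indexed by $\mathcal J$, and hence $\chi$, are $\mathcal F$-measurable. The segments farther than $2w$ from $\mathcal J$ are jointly independent of $\mathcal F$. Only $O(\lambda^{5/4})$ segments are thus affected by conditioning. Using (4), and $\|h_j\|\le C/\lambda$ outside $\mathcal J$, we get
$$
|\mathbb E[U\mid\mathcal F]|\le C\lambda^{1/4},\qquad\|\operatorname{Cov}(U\mid\mathcal F)-\Gamma\|\le C\lambda^{-3/4}. \tag{10}
$$

We first show that $\mathbb E[e^{z\cdot U}\mid\mathcal F]\ne0$ for complex $|z|\le c\lambda$, by an induction in the style of Dobrushin [15]. For $j\notin\mathcal J$, put $\delta_j=e^{z\cdot h_j\mathsf x_j}-1$, so that $|\delta_j|\le Cc$. For a set $I$ of such rows, let
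$$
M(I)=\mathbb E\Big[\prod_{j\in I}(1+\delta_j)\,\Big|\,\mathcal F\Big].
$$
We claim that $|M(I)-M(I\setminus j)|\le|M(I\setminus j)|/2$ for $j\in I$.

Call two rows adjacent if their distance is at most $2w$. Expand the product, and group the terms containing $\delta_j$ by the connected component $O$ of $j$. This gives
$$
M(I)-M(I\setminus j)=\sum_O\mathbb E\Big[\prod_{i\in O}\delta_i\,\Big|\,\mathcal F\Big]\,M(I\setminus O^+),
$$
where $O^+$ consists of $O$ and its neighbors. By induction on $|I|$, we have $|M(I\setminus O^+)|\le2^{(4w+1)|O|}|M(I\setminus j)|$. At most $(4w)^{2s}$ connected sets of size $s$ contain $j$. The claim follows for small $c$, and it implies that no $M(I)$ vanishes.

For a complex unit vector $v$, the function
$$
f(s)=\log\mathbb E\big[e^{sv\cdot(U-\mathbb E[U\mid\mathcal F])}\,\big|\,\mathcal F\big],\qquad f(0)=0,
$$
is therefore analytic for $|s|\le c\lambda$. The conditional form of (5) gives $\operatorname{Re}f(s)\le C|s|^2$. By the Borel–Carathéodory inequality, its $i$-th Taylor coefficient has modulus at most $C(c\lambda)^{2-i}$. The remainder after the quadratic term is thus at most $C|s|^3/\lambda$ for $|s|\le c\lambda/2$. Together with (10), this yields
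$$
\mathbb E[e^{z\cdot U}\mid\mathcal F]=\exp\big(z^\top\Gamma z/2+O(\lambda^{0.8})\big),\qquad|z|\le\lambda^{0.55}, \tag{11}
$$
uniformly in the conditioning. Since $\phi_\chi(z)=e^{z^\top z/2}\,\mathbb E\big[\chi\,\mathbb E[e^{z\cdot U}\mid\mathcal F]\big]$, parts (a) and (b) follow.

For (c), let $z=\Sigma_0^{-1}v$, so that $v-\Gamma z=z$. For real $z'$ with $|z'|=\lambda^{0.4}$, (11) gives $\mathbb E_ze^{z'\cdot(U-\Gamma z)}\le e^{C\lambda^{0.8}}$. Markov's inequality in each coordinate direction then gives $\mathbb E_z|U-\Gamma z|^2\le C\lambda^{0.8}$. Apply Jensen's inequality to
$$
\pi_1(v)=\mathbb Ee^{z\cdot U}\;\mathbb E_z\big[e^{-z\cdot U}\gamma_I(v-U)\big].
$$
We obtain
$$
\log\pi_1(v)\ge\tfrac12z^\top\Gamma z-z^\top\Gamma z-\tfrac12|z|^2-C\lambda^{0.9}=-\tfrac12v^\top\Sigma_0^{-1}v-C\lambda^{0.9}.\qquad∎
$$

### A.5 Proof of Theorem 3.6

**Part (i).** The operator $P$ acts within columns. Statistics centered in opposite column groups therefore depend on disjoint inputs and noise. Hence $\hat g$ is independent of $(X_a,V_a)$ at each pixel where it is used, and the excess risk there is
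$$
\mathbb E\int|\hat g-g^*|^2\pi_1 .
$$
The integral is at most $4$, so we may work on the event of Lemma 3.4. All bounds below are deterministic on that event.

*Polynomial approximation.* The points used in Step 4 belong to $\mathcal Z$. Lemma 3.5(b) gives $\|\Sigma-\Sigma_0\|\le C\lambda^{0.8}/m$, so $I/2\preceq\Sigma\preceq CI$. Put $\Psi_\chi(z)=\phi_\chi(z)e^{-z^\top\Sigma z/2}$. By Lemma 3.5(a),
$$
|\Psi_\chi(z)|\le\exp(C\lambda^{1.9}/m)\le e^m\qquad(z\in\mathbb C^d,\ |z|\le\lambda^{0.55}).
$$
Let $H_\chi$ be its Taylor polynomial of total degree $K$. The homogeneous term of degree $i$ is at most $e^m(|z|/\lambda^{0.55})^i$. Therefore
$$
|\Psi_\chi-H_\chi|\le2e^m\lambda^{-0.04K}\le N^{-3}\qquad(|z|\le\lambda^{0.51}), \tag{12}
$$
and $|H_\chi(z)|\le(K+1)\exp(m+\lambda^{0.45}|z|)$ for all $z$.

The Fourier transform of $\pi_\chi-H_\chi(-\nabla)\gamma_\Sigma$ at $t\in\mathbb R^d$ is
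$$
\phi_\chi(\mathrm it)-H_\chi(\mathrm it)\,e^{-t^\top\Sigma t/2}.
$$
For $|t|\le\lambda^{0.51}$, its modulus is at most $N^{-3}$ by (12). For larger $|t|$, it is at most $2e^{-|t|^2/8}$, since $|\phi_\chi(\mathrm it)|\le e^{-|t|^2/2}$. Fourier inversion gives
$$
\|\pi_\chi-H_\chi(-\nabla)\gamma_\Sigma\|_\infty\le N^{-2}. \tag{13}
$$

*Interpolation.* By (12) and Lemma 3.4, $|\hat H_\chi-H_\chi|\le2\varepsilon$ on $\mathcal Z$. For the nodes $0,1/K,\dots,1$, the absolute values of the coefficients of the $i$-th Lagrange polynomial sum to at most
$$
\frac{(2K)^K}{i!\,(K-i)!}\le(4e)^K .
$$
The coefficient of $z^\alpha$ in $\hat H_\chi-H_\chi$ is thus at most $e^{Cm}\varepsilon\,m^{-|\alpha|/2}$ in modulus.

For $|\alpha|\le dK$, the norm formula for Hermite polynomials gives
$$
\int(\partial^\alpha\gamma_\Sigma)^2/\gamma_\Sigma\le\|\Sigma^{-1}\|^{|\alpha|}\,|\alpha|!\le(Cm)^{|\alpha|}.
$$
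Summing over the $(K+1)^d$ monomials yields
$$
\int\big((\hat H_\chi-H_\chi)(-\nabla)\gamma_\Sigma\big)^2/\gamma_\Sigma\le e^{Cm}\varepsilon^2. \tag{14}
$$

*The ratio.* Let $\Delta=\sum_\chi|\hat\pi_\chi-\pi_\chi|$, including $\chi=1$. Treating $\Delta\le\pi_1/2$ and $\Delta>\pi_1/2$ separately shows that $|\hat g-g^*|\le\min(2,4\Delta/\pi_1)$. By (13) and (14), $\Delta\le\Delta_1+CN^{-2}$, where $\int\Delta_1^2/\gamma_\Sigma\le e^{Cm}\varepsilon^2$. Using $\min(x,y^2/x)\le y$, we obtain
$$
\pi_1|\hat g-g^*|^2\le C\Delta_1^2/\pi_1+CN^{-2}.
$$

By (5), we can choose $C'$ with $\mathbb P(|V|>C'\sqrt\lambda)\le1/N$. On the ball $|v|\le C'\sqrt\lambda$, Lemma 3.5(c) and the bound on $\Sigma-\Sigma_0$ give $\pi_1\ge e^{-Cm}\gamma_\Sigma$. Hence
$$
\int|\hat g-g^*|^2\pi_1\le e^{Cm}\varepsilon^2+C/N .
$$
Taking expectations gives excess risk at most $e^{Cm}/N$, as required.

*Running time.* There are $\lambda^C$ averages, each computed with FFTs and pointwise operations. The frequency response of (3) is an explicit sum of $O(m)$ triangular functions. Interpolation, and each evaluation of $\hat g$, cost $\lambda^C$ operations.

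**Part (ii).** Let $G_s$ have i.i.d. pixels whose first real coordinate is $s$ plus a variable with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. All other coordinates are zero. The square root of this density is Lipschitz, so the squared Hellinger distance between the pixel laws of $G_0$ and $G_s$ is $O(s^2)$. For $s=c/\sqrt N$, the laws of the training series are within $1/2$ in total variation.

Let $g_s$ be the first coordinate of the optimal rule for $G_s$, as a function of $Y_B$. Let $\mathbf 1$ be the patch with first real coordinate one at every pixel and all other coordinates zero. Since $P$ fixes constants, $g_s(y)=s+g_0(y-s\mathbf 1)$. Also $|g_0|\le1/2$. With $I=\lceil2/s\rceil$, telescoping gives
$$
\sum_{i=1}^I(g_s-g_0)(y+is\mathbf 1)=Is+g_0(y)-g_0(y+Is\mathbf 1)\ge1 .
$$
Apply Cauchy–Schwarz and integrate over $|y|\le1$. This shows that $\int_{|y|\le C}(g_s-g_0)^2\ge cI^{-2}\ge cs^2$.

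Both densities of $Y_B$ are bounded below on that ball, because the noise covariance lies between $cI$ and $\sigma^2I$ and the signal has bounded second moment. For every rule, the two excess risks therefore sum to at least $cs^2$. Integrating against the common part of the two training laws, which has mass at least $1/2$, proves (ii). ∎

## B Proof of Theorem 4.2

Fix a real even filter $\beta\in\ell^1(\mathbb Z)$ whose Fourier series $\hat\beta$ is smooth, nonnegative, supported in $(-\rho,\rho)$, and equal to one at zero. All convolutions act on the first coordinate and are periodized on the torus.

### B.1 The divergent case

We use Beurling's gap theorem [16, Chapter VII] in the following form. *If $b\in\ell^1(\mathbb Z)$ satisfies*
$$
\sum_{r\ge1}r^{-2}\log\frac1{\sum_{j>r}|b_j|}=\infty
$$
*and its Fourier series vanishes on an interval, then $b=0$.*

Let $G^{[r]}$ be $G$ with all inputs outside radius $r$ set to zero. It differs from $G$ by at most $2e^{-\theta(r)}$. Let $P_G$ be the output law of $G$ on $\mathbb Z^2$, and let $\mathcal K$ be the weak closure of $\{P_G:G\in\mathcal G[\theta]\}$. This set is compact. For $P\in\mathcal K$, let $\Phi(P)$ be the law of $\beta*(X+\sigma\xi)$ with $X\sim P$. The map $\Phi$ is weakly continuous.

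**Step 1: $\Phi$ is injective.** Any $k$ pixels of diameter greater than $2kr$ split into two groups at distance greater than $2r$. Under $G^{[r]}$ these groups are independent. The joint cumulants of these pixels under $G$ are therefore at most $C_ke^{-\theta(r)}$, and this bound passes to $\mathcal K$.

Suppose $\Phi(P)=\Phi(P')$. The means agree since $\hat\beta(0)=1$. For $k\ge2$, fix the columns and real coordinates of $k$ pixels. Let $\mathsf c(j)$ be the difference of their cumulants under $P$ and $P'$, as a function of the row lags $j\in\mathbb Z^{k-1}$. Since $\theta(r)/\log r\to\infty$,
$$
\sum_{|j|_\infty>2kr}|\mathsf c(j)|\le C_ke^{-\theta(r)/2}.
$$
The Fourier series of $\mathsf c$, multiplied by $\hat\beta(\omega_1)\cdots\hat\beta(\omega_{k-1})\hat\beta(\sum_i\omega_i)$, is zero. So the series vanishes on a cube around the origin. Applying Beurling's theorem to one variable at a time gives $\mathsf c=0$.

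Thus all moments of $P$ and $P'$ agree. The fields are bounded, so $P=P'$. By compactness, $\Phi^{-1}$ is uniformly continuous on $\Phi(\mathcal K)$.

**Step 2: $\Phi(P_G)$ can be estimated.** The calibration lines determine
$$
\tilde V=\sum_\nu\overline{\mathbf C_\nu}\;\beta*(\mathbf C_\nu X+\sigma\xi_\nu).
$$
The field $\xi=\sum_\nu\overline{\mathbf C_\nu}\xi_\nu$ is standard white noise. For each fixed $j$, the mean square over $a$ of $\mathbf C_\nu(a)-\mathbf C_\nu(a-(j,0))$ tends to zero. Since $\beta\in\ell^1$, the expected mean square of $\tilde V-\beta*(X+\sigma\xi)$ also tends to zero, uniformly.

Let $f$ be a bounded Lipschitz function of finitely many pixels. Its spatial average on $\tilde V$ converges in $L^1$ to $\int f\,d\Phi(P_G)$, uniformly in $G$. Indeed, truncating $\beta$ and $G$ changes both quantities by a uniformly small amount. After truncation, the average on $\beta*(X+\sigma\xi)$ has the correct mean for large $n$ and variance $O(1/N)$.

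Choose a convergence-determining sequence of such functions with $|f_i|\le1$, and set
$$
\operatorname{dist}(\varpi,\varpi')=\sum_i2^{-i}\Big|\int f_i\,d(\varpi-\varpi')\Big|.
$$
The empirical law $\hat\varpi$ of the translates of $\tilde V$ then satisfies $\mathbb E\operatorname{dist}(\hat\varpi,\Phi(P_G))\to0$ uniformly.

**Step 3: nearby laws give nearby images.** Fix $\epsilon>0$. We claim that there is $\delta>0$ with the following property for all large $n$. If $\operatorname{dist}(\Phi(P_G),\Phi(P_{G'}))\le2\delta$, then the two torus outputs can be coupled so that
$$
\mathbb E\|\mathbf X-\mathbf X'\|_F^2\le\epsilon N. \tag{15}
$$
Choose $r$ large and then $b$ much larger than $r$. Cover all but a fraction $O(r/b+b/n)$ of the torus by $b\times b$ squares with disjoint $r$-neighborhoods. Under either truncated generator, these squares are independent.

By Step 1, a small $\delta$ makes the $b\times b$ marginals of $P_G$ and $P_{G'}$ as close as desired in quadratic Wasserstein distance. Truncation moves each pixel by at most $2e^{-\theta(r)}$. Couple the truncated squares optimally and independently, and draw the two inputs from their conditional laws given these squares. This proves (15).

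Use the same noise for both images. Since $\|\mathbf A\|\le1$, their measurements differ by at most $\eta\sqrt N/2$ except with probability $4\epsilon/\eta^2$. Write $\mathcal R^\eta(g,G)$ for the objective defining $\mathcal R^\eta(G)$. Losses are at most $4$ per pixel, so for every $g$ and $s\ge0$,
$$
\mathcal R^s(g,G)\le\mathcal R^{s+\eta/2}(g,G')+\epsilon',\qquad\epsilon'=16\epsilon/\eta^2+4\sqrt\epsilon. \tag{16}
$$
The same bound holds with $G$ and $G'$ exchanged.

**Step 4: the estimator.** Choose $G_1,\dots,G_I\in\mathcal G[\theta]$ so that the laws $\Phi(P_{G_i})$ form a $\delta$-net of $\Phi(\mathcal K)$. Choose $g_i$ with $\mathcal R^{\eta/2}(g_i,G_i)\le\mathcal R^{\eta/2}(G_i)+\epsilon$.

Draw $\tau$ uniformly from $[\delta,2\delta]$. Let $\hat\imath$ be the first index with $\operatorname{dist}(\hat\varpi,\Phi(P_{G_i}))\le\tau$, or $1$ if there is none. Output $g_{\hat\imath}(\mathbf y)$.

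Let $i^*$ be the index obtained with $\Phi(P_G)$ in place of $\hat\varpi$. It is independent of the scan. The two indices can differ only if $\tau$ lies between a true distance and its estimate. Hence
$$
\mathbb P(\hat\imath\ne i^*)\le I\delta^{-1}\,\mathbb E\operatorname{dist}(\hat\varpi,\Phi(P_G))\to0 .
$$
Two applications of (16) give
$$
\mathcal R^0(g_{i^*},G)\le\mathcal R^{\eta/2}(G_{i^*})+\epsilon+\epsilon'\le\mathcal R^\eta(G)+\epsilon+2\epsilon'.
$$
Given $\eta$, choose $\epsilon$ small. The risk is then at most $\mathcal R^\eta(G)+\eta$ for all large $n$, uniformly. Averaging the output over $\tau$ removes the randomization without increasing the risk. Letting $\eta$ decrease slowly with $n$ proves (i). ∎

### B.2 The convergent case

We first build an invisible filter by the classical product construction [17]. Let $m_i=\lceil\theta(2^{i+1})\rceil+2i$. Since $\theta$ is nondecreasing and the series converges, $\sum_im_i2^{-i}<\infty$. Define
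$$
f(x)=\prod_{i\ge i_0}\Big(\frac{\sin(e2^{-i}x)}{e2^{-i}x}\Big)^{m_i}.
$$
This is the characteristic function of a sum of independent uniform variables, whose support is arbitrarily small when $i_0$ is large. For integers $2^i\le|j|<2^{i+1}$ with $i\ge i_0$,
$$
|f(j)|\le e^{-m_i}\le4e^{-\theta(|j|)}/j^2.
$$
Modulating and rescaling $f$ gives a nonzero $h\in\ell^1(\mathbb Z)$ with spectrum in the omitted interval, such that $\|h\|_1\le1/2$ and $\sum_{|j|>r}|h(j)|\le e^{-\theta(r)}$ for all $r$.

Choose $k$ so large that the $k$-fold circular convolution of $\hat\beta$ is positive everywhere. This convolution is the Fourier series of the pointwise power $\beta^k$. Let the $X^0_a$ be i.i.d. standard normal variables conditioned on $[-1/2,1/2]$. Let $O_k$ be their orthogonal polynomial of degree $k$, scaled to have modulus at most one on that interval. Put
$$
X^1=h*O_k(X^0).
$$
Let $G^\pm$ output $X^0\pm X^1$ in the first frame and zero in the others. Both generators belong to $\mathcal G[\theta]$.

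Since $\mathbf AX^1=0$, they produce identical data. By the parallelogram identity, the average of the two risks of any estimator is at least
$$
\mathcal M:=N^{-1}\mathbb E\big\|X^0-\mathbb E[X^0\mid\mathbf y]\big\|^2+\mathbb E|X^1_0|^2 .
$$

We now show that stable estimators that know the sign do better. The posterior of $X^0$ is $1$-strongly log-concave, so its covariance is at most $I$ by the Brascamp–Lieb inequality [18]. In real coordinates, the Jacobian of the posterior mean is this covariance times $\sigma^{-2}\mathbf A^\top$. The posterior mean is therefore $\sigma^{-2}$-Lipschitz.

Let $V=\operatorname{Re}\,\beta*(X^0+\sigma\xi)$ in the first frame. This is a Lipschitz function of $\mathbf y$. Orthogonality of $O_k$ to polynomials of lower degree gives
$$
\mathbb E\big[X^1_0\,V_{(b,0)}^k\big]\longrightarrow c_k\sum_jh(j)\,\beta(b+j)^k,\qquad c_k=\mathbb E\big[O_k(X^0_0)(X^0_0)^k\big]\ne0 .
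$$
The limit is nonzero for some $b$, because the Fourier series of $\beta^k$ has no zeros.

All moments of $V_{(b,0)}$ are bounded uniformly in $n$. Clipping the $k$-th power at a large fixed level therefore gives a bounded Lipschitz function $s$ with $|\mathbb E[X^1_0s(V_{(b,0)})]|\ge c$. A bounded multiple $\hat X^1_a$ of $s(V_{a+(b,0)})$ then estimates $X^1_a$ with mean squared error at most $\mathbb E|X^1_0|^2-c'$, where $c'>0$ does not depend on $n$.

For $G^\pm$, use $\mathbb E[X^0\mid\mathbf y]\pm\hat X^1$. The cross terms cancel when the two risks are averaged, so their average is at most $\mathcal M-c'$. Projection onto $\mathbb B^N$ does not increase either risk, and both maps are Lipschitz uniformly in $n$. Hence
$$
\tfrac12\big(\mathcal R^\eta(G^+)+\mathcal R^\eta(G^-)\big)\le\mathcal M-c'+C\eta .
$$
Taking $\eta$ small proves (ii). ∎

## C Limitations

The results are asymptotic in the image size. The constants in Theorem 3.6 are large, and we do not claim that Algorithm 1 is practical at clinical matrix sizes. Its rate is proved for one coil and a fixed window, while the multi-coil Theorem 4.2(i) gives no rate.

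The prior must be equivariant to all spatial translations. This excludes position-dependent anatomy and, in general, strided U-Nets. We estimate the sum $\mathbf L+\mathbf S$ and do not identify the two components. Finally, the theorems describe what can be learned from one shared mask, and do not show that the particular optimization in [3] attains these bounds.
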